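# A Short Proof of the 1/2-Approximation Property of Local Minima for a Squared Hermitian Form with Constant Modulus Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their work on MIMO radar waveforms, Wang, Wang, Liu and Luo studied the function $f=\frac12(\mathbf x^H\mathbf M\mathbf x-c)^2$, where $\mathbf M$ is Hermitian, $c$ is real and the entries of $\mathbf x$ have modulus one. They showed that every local minimum value of $f$ lies in the lower half of the range of $f$. Their proof imports its key inequality from the proof of an earlier theorem on quadratic minimization. This paper gives a self-contained proof consisting of one identity, one limit and the Pythagorean theorem. No gradient or Hessian matrix is computed. The same argument gives the stronger bound $\sqrt f\le\frac12(\sqrt{f_{\min}}+\sqrt{f_{\max}})$ at every local minimizer. Two examples show that the constant $1/2$ is optimal and that the result does not extend to arbitrary sums of such squares.

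**Index Terms**

Constant modulus signal, Local minimum, Trigonometric polynomial, Approximation ratio.

## I. INTRODUCTION

Radar amplifiers run most efficiently on signals of constant modulus, so waveform design is often an optimization over phases. Such problems are nonconvex and are usually solved by local methods, which raises the question of how poor a local minimum can be. In [1], Wang, Wang, Liu and Luo answered this for a model objective, the squared deviation of one Hermitian form from a target value. They showed that a local minimum exceeds the global minimum by at most half the range of the objective.

The existing analyses of such questions rest on second-order optimality conditions. In [2], Kisialiou, Luo and Luo treated quadratic minimization with unit modulus variables. The argument of [1] takes from the proof of their Theorem 3 an inequality that compares a local minimizer with a feasible vector and its complex conjugate. In [3], Ling, Xu and Bandeira tested the Hessian of the Kuramoto energy on the cosines and sines of the phases. In [4], Mei, Misiakiewicz, Montanari and Oliveira considered real symmetric costs on products of unit spheres in $\mathbb R^k$, and bounded the loss at a local optimum by $1/(k-1)$ times the range of the semidefinite relaxation. In [5], Wang and Xia improved this factor to the sharp value $1/k$, using Schur products and duality but no first-order condition. The bounds in [4] and [5] concern real costs and relaxed optimal values, whereas [1] concerns complex costs and the true extrema.

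This paper proves the result of [1] directly from the definition of a local minimum. The symmetric second difference of a Hermitian form in its phases is a weighted sum of squared distances between points on a circle. At a local minimum, this sum is nonnegative for points on a short arc. By rescaling, it is nonnegative for points on a line, and by the Pythagorean theorem it is then nonnegative for all points in the plane.

Two ingredients are borrowed. Pairing the global minimizer with a mirror image comes from [1] and [2], and splitting into cosines and sines is familiar from work such as [3]. Our contribution is the shorter route from local minimality to the bound.

## II. PROBLEM FORMULATION AND ANALYSIS

### A. Model formulation

Let $\mathbf M\in\mathbb C^{n\times n}$ be any Hermitian matrix, let $c\in\mathbb R$, and put $g(\mathbf x)=\mathbf x^H\mathbf M\mathbf x$. We write $j=\sqrt{-1}$ and apply exponentials, sines and cosines to vectors entrywise. The problem in [1, Eq. (11)] is

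$$
\min_{\boldsymbol\phi\in\mathbb R^n}\; f(\boldsymbol\phi)=\frac12\big(g(e^{-j\boldsymbol\phi})-c\big)^2. \tag{1}
$$

Being continuous and periodic, $f$ attains its minimum $f_{\min}$ and its maximum $f_{\max}$.

### B. Analysis of local minima

**Theorem:** Every local minimizer $\hat{\boldsymbol\phi}$ of (1) satisfies

$$
f(\hat{\boldsymbol\phi})\;\le\;\left(\frac{\sqrt{f_{\min}}+\sqrt{f_{\max}}}{2}\right)^2\;\le\;\frac{f_{\min}+f_{\max}}2. \tag{2}
$$

In particular, if $f$ is not constant, then

$$
\frac{f(\hat{\boldsymbol\phi})-f_{\min}}{f_{\max}-f_{\min}}\le\frac12, \tag{3}
$$

which is the Lemma of [1, Sec. II-C].

*Proof:* The second inequality in (2) is convexity of the square, so only the first needs proof. Put $h(\boldsymbol\phi)=g(e^{-j\boldsymbol\phi})-c$, so that $|h|=\sqrt{2f}$. The case $h(\hat{\boldsymbol\phi})=0$ is trivial. Negating both $\mathbf M$ and $c$ does not change $f$, so we may assume $h(\hat{\boldsymbol\phi})>0$. Then $h=\sqrt{2f}$ near $\hat{\boldsymbol\phi}$, and $\hat{\boldsymbol\phi}$ is a local minimizer of $h$.

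With $w_{k\ell}=M_{k\ell}\,e^{j(\hat\phi_k-\hat\phi_\ell)}$, we have $h(\hat{\boldsymbol\phi}+\mathbf t)=\sum_{k,\ell}w_{k\ell}\,e^{j(t_k-t_\ell)}-c$. Define

$$
q(\mathbf z)=-\sum_{k,\ell}w_{k\ell}\,|z_k-z_\ell|^2,\qquad \mathbf z\in\mathbb C^n,
$$

which is real because $w_{\ell k}=\overline{w_{k\ell}}$. Since $|e^{ja}-e^{jb}|^2=2-e^{j(a-b)}-e^{-j(a-b)}$ for real $a,b$,

$$
h(\hat{\boldsymbol\phi}+\mathbf t)+h(\hat{\boldsymbol\phi}-\mathbf t)-2h(\hat{\boldsymbol\phi})=q(e^{j\mathbf t})\qquad\text{for all }\mathbf t\in\mathbb R^n. \tag{4}
$$

By local minimality, (4) is nonnegative for small $\mathbf t$. Also, $|e^{j\varepsilon a}-e^{j\varepsilon b}|/\varepsilon\to|a-b|$ as $\varepsilon\downarrow0$. Hence

$$
q(\mathbf u)=\lim_{\varepsilon\downarrow0}\,\varepsilon^{-2}q(e^{j\varepsilon\mathbf u})\ge0\qquad\text{for all }\mathbf u\in\mathbb R^n. \tag{5}
$$

The Pythagorean theorem, applied to each squared distance in $q$, now gives

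$$
q(e^{j\mathbf t})=q(\cos\mathbf t)+q(\sin\mathbf t)\ge0\qquad\text{for all }\mathbf t\in\mathbb R^n. \tag{6}
$$

Choose $\mathbf t$ so that $\hat{\boldsymbol\phi}+\mathbf t$ is a global minimizer of $f$. By (4), (6) and $h\le\sqrt{2f}$,

$$
2\sqrt{2f(\hat{\boldsymbol\phi})}=2h(\hat{\boldsymbol\phi})\le h(\hat{\boldsymbol\phi}+\mathbf t)+h(\hat{\boldsymbol\phi}-\mathbf t)\le\sqrt{2f_{\min}}+\sqrt{2f_{\max}}.
$$

Dividing by $2\sqrt2$ and squaring proves (2). ∎

### C. Comparison with the earlier proof

The proof in [1] has three stages. It first computes the gradient and Hessian of the quartic $f$ and applies the first- and second-order necessary conditions. It then invokes the proof of [2, Thm. 3] to obtain, with $\hat{\mathbf x}=e^{-j\hat{\boldsymbol\phi}}$,

$$
\big(g(\hat{\mathbf x})-c\big)\big(g(\mathbf x)+g(\overline{\mathbf x})-2g(\hat{\mathbf x})\big)\ge0\qquad\text{whenever all }|x_k|=1. \tag{7}
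$$

Finally, it passes to fourth powers and cancels a factor. (Our description of [2] relies on the account in [1].)

Here a change of sign replaces the first stage, the three lines (4)–(6) replace the imported result, and the bound $h\le|h|$ replaces the fourth powers. The limit (5) does carry second-order information, since on real vectors $q$ is the Hessian form of $h$ at $\hat{\boldsymbol\phi}$. However, the single identity (4) serves both to extract this information and to turn it back into function values. The odd terms in $\mathbf t$ cancel in (4), so stationarity is never needed.

The new proof also avoids a normalization that (7) requires. Inequality (7) is valid when $\hat{\mathbf x}$ is the all-ones vector, which can be arranged by a diagonal unitary change of variables. Without this step it can fail, as Section III-A shows. Identity (4) reflects through $\hat{\boldsymbol\phi}$ itself and needs no such step.

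## III. EXAMPLES

The following examples mark the limits of the theorem. Neither is used in its proof.

### A. Sharpness of the constant

We use twisted states on a cycle, a standard source of nonglobal local minima [6], with an added phase shift. Sharp examples for the real quadratic problem appear in [5].

Let $n=3$, read indices modulo 3, and fix $\theta\in(\pi/6,\pi/3)$. Set $M_{kk}=0$, $M_{k+1,k}=-\frac12e^{j\theta}$ and $M_{k,k+1}=-\frac12e^{-j\theta}$. Then

$$
g(e^{-j\boldsymbol\phi})=-\sum_{k=1}^3\cos(\phi_{k+1}-\phi_k+\theta).
$$

For $m=-1,0,1$, let $\phi^{(m)}_k=2\pi mk/3$. The corresponding values of $g$ are $g_m=-3\cos(\theta+2\pi m/3)$, and $g_0<g_{-1}<g_1$. Since $\mathbf M$ is circulant, the vectors $e^{-j\boldsymbol\phi^{(m)}}$ form an orthogonal eigenbasis. All feasible vectors have the same norm, so $g_0$ and $g_1$ are the least and greatest feasible values of $g$.

At $\boldsymbol\phi^{(-1)}+\mathbf t$, the three cosine arguments can be taken as $\theta-2\pi/3+t_{k+1}-t_k$. Their mean is $\theta-2\pi/3$, and for small $\mathbf t$ they lie in $(-\pi/2,\pi/2)$, where $-\cos$ is convex. By Jensen's inequality, $\boldsymbol\phi^{(-1)}$ is a local minimizer of $g(e^{-j\boldsymbol\phi})$.

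Put $s=3\sqrt3/2$ and fix $c\le-s$. Since $g_0>-s$, we have $\sqrt{2f}=g-c$ everywhere, so $\hat{\boldsymbol\phi}=\boldsymbol\phi^{(-1)}$ is also a local minimizer of $f$. As $\theta\downarrow\pi/6$,

$$
(g_0,\,g_{-1},\,g_1)\to(-s,\,0,\,s).
$$

Thus the first inequality in (2) becomes an equality in the limit, and the ratio in (3) tends to

$$
\frac{c^2-(|c|-s)^2}{(|c|+s)^2-(|c|-s)^2}=\frac12-\frac{s}{4|c|}.
$$

Letting $c\to-\infty$ shows that no constant smaller than $1/2$ works in (3).

In the same example, the all-ones vector $\mathbf x$ has $g(\mathbf x)=g(\overline{\mathbf x})=g_0<g(\hat{\mathbf x})$. Hence (7) fails without the normalization described in Section II-C.

### B. Sums of squares

Let $n=2$ and $\psi=\phi_1-\phi_2$. Both $\cos\psi$ and $\sqrt3\sin\psi$ are Hermitian forms in $e^{-j\boldsymbol\phi}$. The function

$$
F=(\cos\psi-1)^2+3\sin^2\psi=\frac92-2\left(\cos\psi+\frac12\right)^2
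$$

has minimum $0$ and maximum $9/2$. It increases with $\cos\psi$ on $[-1,-1/2]$, so $\psi=\pi$ is a local minimizer, with value $4$. Its approximation ratio is $8/9$, so (3) can fail for a sum of two squares.

## IV. CONCLUDING REMARKS

The 1/2-approximation property of (1) comes from an elementary fact: a weighted sum of squared distances that is nonnegative for all points on a line is nonnegative for all points in the plane. This proves the result of [1] for every Hermitian $\mathbf M$ and every real $c$, with the best possible constant. Like the Lemma of [1], the theorem concerns a single square. The full radar design objective of [1] is a sum of many squares, and we make no claim about its local minima.

## REFERENCES

[1] Y.-C. Wang, X. Wang, H. Liu, Z.-Q. Luo, "On the design of constant modulus probing signals for MIMO radar," *IEEE Trans. Signal Process.*, vol. 60, no. 8, pp. 4432–4438, 2012.

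[2] M. Kisialiou, X.-D. Luo, Z.-Q. Luo, "Efficient implementation of quasi-maximum-likelihood detection based on semidefinite relaxation," *IEEE Trans. Signal Process.*, vol. 57, no. 12, pp. 4811–4822, 2009.

[3] S. Ling, R. Xu, A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," arXiv:1809.11083.

[4] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, PMLR vol. 65, pp. 1476–1515, 2017.

[5] H. Wang, Y. Xia, "Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres," arXiv:2612.34824, 2026.

[6] D. A. Wiley, S. H. Strogatz, M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 015103, 2006.
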